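# Perfect Symbolic Causal Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Darwiche and Pearl showed that a database built as a symbolic causal network respects the independences of its causal structure once all exogenous propositions are fixed. The database may still ignore connections that the structure displays. Call a network *perfect* if the independences holding under every setting of its exogenous propositions are exactly the d-separations of its structure. For finite acyclic structures and finite-valued variables, we (1) extend their guarantee to any satisfiable assumption about the exogenous propositions, by a criterion that is exact when domain sizes are unrestricted; (2) construct a perfect network with no exogenous propositions and at most $3a^2$ values per variable, where $a\ge2$ bounds the number of ancestors of a variable, itself included; (3) prove that such networks need $\Omega(\sqrt a)$ values on some structures, so that $\Theta(\log a)$ propositions per variable is optimal in the worst case; and (4) prove that if variables have two values, or at most any larger fixed number, then perfection on $n$ variables takes $\Theta(n)$ exogenous propositions in the worst case.

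## Introduction

Take the database

$$\Delta=\quad \mathsf{rain}\vee\mathsf{sprinkler}\vee\mathsf{burst\_pipe}\ \equiv\ \mathsf{wet},$$

whose causal structure has three unrelated causes of one effect. The structure displays a connection between each cause and $\mathsf{wet}$. It also displays a connection between $\mathsf{rain}$ and $\mathsf{sprinkler}$ once $\mathsf{wet}$ is known. The database has the first three connections and lacks the fourth. On dry ground there is nothing left to learn. On wet ground, news about rain entails nothing about the sprinkler, because the pipe could be responsible.

No other symbolic causal network on these four propositions, without exogenous ones, has all four connections. Suppose that each cause is connected to $\mathsf{wet}$. Then each cause has a possible value that forces a value of $\mathsf{wet}$. The three forcing values can occur together, so they force the same value, say true. If $\mathsf{wet}$ is false, the value of $\mathsf{rain}$ is therefore known. If it is true, any possible values of $\mathsf{rain}$ and $\mathsf{sprinkler}$ can occur together, with the pipe at its forcing value. The fourth connection is absent in both cases.

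The opposite mismatch also occurs. Let

$$\Gamma=\quad \neg\mathsf{ab}_1\supset\mathsf{lights\_on},\qquad \neg\mathsf{ab}_2\supset\mathsf{radio\_on}.$$

The lights and the radio are independent under each of the four states of $\mathsf{ab}_1,\mathsf{ab}_2$. Under the single-fault assumption $\neg\mathsf{ab}_1\vee\neg\mathsf{ab}_2$, however, dead lights entail a working radio.

Theorem 1 of (Darwiche & Pearl 1994) says that a symbolic causal network is consistent and that, for each complete state of the exogenous propositions, it makes every proposition independent of its non-effects given its direct causes. The examples raise two questions that this theorem leaves open. What is guaranteed when the exogenous propositions are only partly known? And what does it take for a network to have the guaranteed independences and no others?

We give a criterion that answers the first question for finite-valued variables. Our main results concern the second. For probabilistic networks, two values per variable always suffice (Meek 1995). We show that for symbolic networks without exogenous propositions, no fixed number of values suffices. One must enlarge the variables or add exogenous propositions, and we determine the worst-case cost of each remedy, counted in propositions, up to a constant factor.

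## Independence and Separation

A **causal structure** $\mathcal G$ is a finite directed acyclic graph whose nodes are called **variables**. The parents of a variable are its **direct causes**, and together with it they form its **family**. A variable counts among its own ancestors and descendants. There is also a finite set $E$ of **exogenous propositions**, and each variable $v$ has a set $E_v\subseteq E$ that it may mention. Unless stated otherwise, $E_v=E$. An **extension** is an instantiation of $E$.

**Definition 1 (Symbolic Causal Network)** *A network on $\mathcal G$ gives each variable $v$ a finite nonempty domain and a micro theory. A micro theory is a constraint on the family of $v$ and on $E_v$ that allows at least one value of $v$ for each instantiation of its direct causes and $E_v$. The induced database $\Delta$ is the conjunction of the micro theories.*

With two-valued variables, these are the networks of (Darwiche & Pearl 1994). A variable with $q$ values can be coded by $\lceil\log_2q\rceil$ propositions, with unused codes excluded by its own micro theory. Fixing an extension turns any network into one without exogenous propositions.

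We shall often use the following backtrack-free property (Dechter & Pearl 1991).

**Lemma 1** *Let $A$ be a set of variables closed under direct causes. Every instantiation of $A$ and $E$ that satisfies the micro theories of $A$ extends to a model of $\Delta$.*

*Proof.* Assign the remaining variables in topological order, giving each a value that its micro theory allows. ∎

The next definition restates the independence of Darwiche and Pearl in terms of models. Throughout, $X$, $Y$ and $Z$ are disjoint sets of variables.

**Definition 2 (Conditional Independence)** *A database finds $X$ independent of $Y$ given $Z$ if, for any two of its models that agree on $Z$, some model agrees with the first on $X\cup Z$ and with the second on $Y$.*

In particular, if some $x\in X$ and $y\in Y$ are dependent given $Z$, then so are $X$ and $Y$.

**Definition 3 (Clusters and d-Separation)** *Let $A$ be the set of ancestors of $X\cup Y\cup Z$. An arrow $u\to v$ within $A$ is retained if $u\notin Z$. The clusters are the connected components of $A$ under the retained arrows, ignoring direction. We say that $Z$ d-separates $X$ from $Y$ if no cluster meets both $X$ and $Y$.*

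This is the pruning form of the usual d-separation test (Lauritzen et al. 1990; Darwiche 2009, Chapter 4). Our proofs use only this form.

The soundness of d-separation is well understood. It follows from local independences in any semi-graphoid (Verma & Pearl 1988), was developed for propositional databases in (Darwiche 1997), and holds in Markov categories with conditionals (Fritz & Klingler 2023). Conversely, each single failure of d-separation is witnessed by some two-valued network (Geiger & Pearl 1990). A logical form of this fact is Lemma 57 of (Khanna et al. 2024). The witness changes from one triple $X,Y,Z$ to the next.

## Causal Independence under Assumptions

An **assumption** is a satisfiable sentence $\alpha$ about the exogenous propositions. It could be a complete extension, a bound on the number of faults, or the disjunction of the extensions preferred by a nonmonotonic formalism.

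**Definition 4 (Separation under an Assumption)** *We say that $Z$ separates $X$ from $Y$ under $\alpha$ if, for any extensions $\mathcal E^0,\mathcal E^1$ satisfying $\alpha$, there are a labeling of the clusters by $0$ and $1$ and an extension $\mathcal E$ satisfying $\alpha$ such that*

1. *clusters meeting $X$ have label $0$, and clusters meeting $Y$ have label $1$;*
2. *$\mathcal E$ agrees with $\mathcal E^c$ on $E_v$ whenever $v$ lies in a cluster with label $c$.*

If $\alpha$ is a complete extension, this is d-separation. For a different case, add to $\Gamma$ a horn with its own abnormality $\mathsf{ab}_3$. Let each device mention only its own abnormality, and assume at most two faults. Then the empty set separates the lights from the radio. The horn does not, because the fault vectors $101$ and $011$ would have to combine into $111$.

**Theorem 1** *Let $\Delta$ be induced by a network on $\mathcal G$, and let $\alpha$ be an assumption. Then $\Delta\cup\{\alpha\}$ is consistent, and it finds $X$ independent of $Y$ given $Z$ whenever $Z$ separates $X$ from $Y$ under $\alpha$.*

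*Proof.* Consistency is Lemma 1 with $A=\emptyset$. Let $\omega^0,\omega^1$ be models of $\Delta\cup\{\alpha\}$ that agree on $Z$, and apply Definition 4 to their extensions. Set the exogenous propositions to $\mathcal E$, and copy each cluster with label $c$ from $\omega^c$.

Let $v$ lie in a cluster with label $c$. Each direct cause of $v$ lies in that cluster or in $Z$. The new instantiation thus agrees with $\omega^c$ on the family of $v$ and on $E_v$, and so satisfies the micro theory of $v$. By Lemma 1 it extends to a model of $\Delta\cup\{\alpha\}$. This model agrees with $\omega^0$ on $X\cup Z$ and with $\omega^1$ on $Y$. ∎

To recover the theorem of Darwiche and Pearl, let $\alpha$ be an extension, let $X=\{p\}$, let $Z$ be the direct causes of $p$, and let $Y$ be its other non-descendants. Then $p$ is a cluster by itself.

When domain sizes are unrestricted, nothing more can be guaranteed, and one network shows this for all assumptions at once.

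**Theorem 2** *For every $\mathcal G$ and every choice of the sets $E_v$, there is a network with finite domains that has the following property. For all $\alpha,X,Y,Z$, the database $\Delta\cup\{\alpha\}$ finds $X$ independent of $Y$ given $Z$ only if $Z$ separates $X$ from $Y$ under $\alpha$.*

*Proof.* A value is either *idle*, or consists of a bit and a header $(S,\mathcal E^0,\mathcal E^1)$, where $S$ is a set of variables and $\mathcal E^0,\mathcal E^1$ are extensions. The micro theory of $v$ always allows the idle value. It allows a value with header $(S,\mathcal E^0,\mathcal E^1)$ exactly when

- all direct causes of $v$ have that header; and
- for some $c_v\in\{0,1\}$, every family member outside $S$ has bit $c_v$, and the current extension agrees with $\mathcal E^{c_v}$ on $E_v$.

Assume the independence, and let $\mathcal E^0,\mathcal E^1$ satisfy $\alpha$. Let $A$ be as in Definition 3. For $c=0,1$, define $\omega^c$ to have extension $\mathcal E^c$, header $(Z,\mathcal E^0,\mathcal E^1)$ throughout $A$, bit $c$ on $A\setminus Z$, bit $0$ on $Z$, and idle values elsewhere. These are models of $\Delta\cup\{\alpha\}$ that agree on $Z$.

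Some model $\omega$ therefore agrees with $\omega^0$ on $X\cup Z$ and with $\omega^1$ on $Y$. In $\omega$ the header propagates to all of $A$. Choose $c_v$ for each $v\in A$ as its micro theory provides. For a retained arrow $u\to v$, both $c_u$ and $c_v$ equal the bit of $u$. Hence $c_v$ is constant on clusters, is $0$ on $X$, and is $1$ on $Y$. This labeling and the extension of $\omega$ satisfy Definition 4. ∎

## Perfect Symbolic Causal Networks

The preceding construction stores a whole conditioning set in each variable. We now return to complete extensions and ask how economically exactness can be achieved.

**Definition 5 (Perfect Network)** *A network on $\mathcal G$ is perfect if, whenever $Z$ does not d-separate $X$ from $Y$, there is an extension $\mathcal E$ for which $\Delta\cup\{\mathcal E\}$ finds $X$ dependent on $Y$ given $Z$.*

By Theorem 1, the independences that a perfect network has under every extension are exactly the d-separations. If there are no exogenous propositions, these are simply the independences of $\Delta$.

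The classical route to such an object is the direct product of separate witnesses, one for each failure of d-separation (Fagin 1982; Geiger & Pearl 1990). That can use exponentially many propositions per variable. Logarithmically many are enough.

**Theorem 3** *Suppose that every variable of $\mathcal G$ has at most $a$ ancestors, where $a\ge2$. Then $\mathcal G$ has a perfect network with no exogenous propositions, at most $3a^2$ values per variable, and micro theories of size polynomial in $a$.*

The bound does not depend on the total number of variables. The proof divides a connection among the observed variables so that each has to name only two of its ancestors.

Fix a topological order, and put $O=X\cup Y\cup Z$. For an ancestor $u$ of $O$, let $\rho(u)$ be the earliest descendant of $u$ in $O$. The **region** of $z\in O$ is $R_z=\{u:\rho(u)=z\}$.

**Lemma 2** *(a) The only member of $O$ in $R_z$ is $z$, and every directed path from a member of $R_z$ to $z$ stays in $R_z$.*

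*(b) If $Z$ does not d-separate $X$ from $Y$, there are distinct $z_0\in X$, $z_1,\dots,z_{k-1}\in Z$ and $z_k\in Y$ such that a retained arrow joins $R_{z_{i-1}}$ and $R_{z_i}$, in one direction or the other, for each $1\le i\le k$.*

*Proof.* (a) A member of $O$ is its own earliest descendant. If $w$ lies on a directed path from $u\in R_z$ to $z$, then the descendants of $w$ include $z$ and are all descendants of $u$. So $\rho(w)=z$.

(b) The regions partition the ancestors of $O$. A path of retained arrows from $X$ to $Y$ gives a sequence of joined regions that starts at the region of a member of $X$ and ends at that of a member of $Y$. Take a shortest such sequence. ∎

*Proof of Theorem 3.* For each variable $v$ and each ancestor $t\ne v$, fix a direct cause $\mathrm{next}(v,t)$ of $v$ that has $t$ as an ancestor. Repeating this step gives a **route** from $v$ back to $t$.

A value of $v$ is a pair $(T,b)$. Here $T$ is a set of at most two ancestors of $v$, called its *targets*, and $b\in\{0,1,*\}$ is its *mark*. There are at most $3\big(1+a+\binom a2\big)\le3a^2$ values. The micro theory of $v$ says:

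1. for each target $t\ne v$ of $v$, the variable $\mathrm{next}(v,t)$ has $t$ as a target and has mark $0$ or $1$;
2. if $v$ has a target, then the marks $0$ and $1$ do not both occur in its family.

The value $(\emptyset,*)$ is always allowed, so this is a micro theory. It consists of $O(a^2)$ constraints on at most three variables each, and hence has size polynomial in $a$. Locally checked pointers of this kind are familiar from proof labeling schemes (Korman, Kutten, & Peleg 2010).

Suppose that $Z$ does not d-separate $X$ from $Y$, and take $z_0,\dots,z_k$ from Lemma 2. Let the $i$th joining arrow have ends $g_{i-1}\in R_{z_{i-1}}$ and $f_i\in R_{z_i}$. Put $f_0=z_0$ and $g_k=z_k$. Select the routes from each $z_i$ to $f_i$ and to $g_i$, and call the variables on them *selected*.

By Lemma 2(a), the routes from $z_i$ lie in $R_{z_i}$ and meet $O$ only at $z_i$. So a variable $w$ lies on at most two selected routes. Let $T_w$ be the set of their destinations. All arrows on the routes are retained, and together with the joining arrows they connect $z_0$ to $z_k$.

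For $c=0,1$, let $\omega^c$ give $w$ the value $(T_w,c)$ if $w$ is selected and outside $Z$, and the value $(T_w,*)$ otherwise. Condition 1 holds because no route meets $Z$ after its start. Condition 2 holds because the mark $1-c$ is never used. Thus $\omega^0$ and $\omega^1$ are models, and they agree on $Z$.

Suppose that a model $\omega$ agrees with $\omega^0$ on $X\cup Z$ and with $\omega^1$ on $Y$. In $\omega$, each $z_i$ has targets $\{f_i,g_i\}$, while $z_0$ has mark $0$ and $z_k$ has mark $1$. Applying Condition 1 along the routes shows that every selected variable has a target, and that every selected variable outside $Z$ has mark $0$ or $1$.

By Condition 2, the family of a selected variable shows at most one of the marks $0,1$. If $u\to w$ is a retained arrow between selected variables, then $u$ has such a mark and belongs to both families. The two families therefore show the same mark. It follows that the families of $z_0$ and $z_k$ show the same mark, a contradiction. So $X$ and $Y$ are dependent given $Z$. ∎

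Polynomial growth in $a$ is unavoidable, even when every variable is a root or a sink.

**Theorem 4** *For each $q\ge2$ there is a two-layer structure $\mathcal G_q$, with $2^{O(q^5)}$ variables and at most $q^2+4$ ancestors per variable, that has the following property. Every network on $\mathcal G_q$ with no exogenous propositions and at most $q$ values per variable finds two variables independent given some set that does not d-separate them.*

*Proof.* Put

$$d=q^2+2,\qquad k=qd,\qquad \eta=\frac1{4qd\,2^k},\qquad N=\eta^{-4}.$$

The structure has the following variables:

- a pool $P$ of $N$ roots;
- for each tuple $t\in P^d$, a new root $u_t$, and a sink $c_t$ whose direct causes are $u_t$ and the entries of $t$;
- for each pair of distinct tuples $t,t'$, a sink $j_{t,t'}$ whose direct causes are $u_t$ and $u_{t'}$.

There are at most $N+2N^d+N^{2d}=2^{O(q^5)}$ variables, each with at most $d+2$ ancestors. Fix a network, and regard each domain as a subset of $[q]=\{1,\dots,q\}$. We shall build a connection on which, whatever is observed, some unobserved root can take the value of some observed roots and so break the connection.

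*Step 1: stable positions.* For $t\in P^d$, $\sigma\in[q]$ and $0\le s\le d-1$, let $F(t,\sigma,s)\subseteq[q]^2$ be the set of values of $(c_t,u_t)$ in models where the first $s$ entries of $t$ all have value $\sigma$. As $s$ grows, these $q^2+2$ sets form a decreasing chain. Hence

$$F(t,\sigma,s)=F(t,\sigma,s+1)$$

for some $s\le d-2$. We then call $t$ *$\sigma$-stable at $s$*. Call a sequence $p\in P^s$, with $0\le s\le d-2$, *$\sigma$-rich* if at least an $\eta$ fraction of the tuples beginning with $p$ are $\sigma$-stable at $s$.

*Step 2: the observed roots.* Fix $\sigma$, and draw $t$ uniformly from $P^d$. For each $s$, the probability that $t$ is $\sigma$-stable at $s$ while its prefix of length $s$ is not $\sigma$-rich is at most $\eta$. Every tuple is $\sigma$-stable somewhere, so $t$ lacks a $\sigma$-rich prefix with probability at most $d\eta$.

Now draw $o=(o_1,\dots,o_k)$ uniformly from $P^k$. The probability that some $d$-term subsequence lacks a $\sigma$-rich prefix for some $\sigma$ is at most $q2^kd\eta=1/4$. The probability of a repeated entry is at most $k^2/N<1/4$. We may therefore fix $o$ with distinct entries such that every $d$-term subsequence has a $\sigma$-rich prefix for every $\sigma$.

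*Step 3: the links.* List as $(\sigma_1,p_1),\dots,(\sigma_L,p_L)$ all pairs in which $p_i$ is a $\sigma_i$-rich subsequence of $o$. Then $1\le L\le q2^k$. For $i=1,\dots,L$ in turn, we choose tuples

$$t_i=(p_i,m_i,r_i),\qquad t_i'=(p_i,m_i,r_i')$$

that are both $\sigma_i$-stable at $|p_i|$. Here $m_i\in P$, and $r_i,r_i'$ are sequences of length $d-|p_i|-1\ge1$. We also require the entries of $m_i,r_i,r_i'$ to differ from one another, from the entries of $o$, and from all roots chosen earlier.

To see that this is possible, draw $m_i,r_i,r_i'$ independently and uniformly. Let $\beta(m)$ be the fraction of tuples beginning with $(p_i,m)$ that are $\sigma_i$-stable at $|p_i|$. Both tuples are stable with probability

$$\mathbb E\,\beta(m_i)^2\ \ge\ \big(\mathbb E\,\beta(m_i)\big)^2\ \ge\ \eta^2.$$

The whole construction uses at most $k+2dL<1/\eta$ roots of the pool, and this round draws fewer than $2d<1/\eta$. A forbidden coincidence thus has probability less than $\eta^{-2}/N=\eta^2$. So a suitable choice exists. The $2L$ resulting tuples are distinct.

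*Step 4: the connection.* Put $x=u_{t_1}$ and $y=u_{t_L'}$. Let $Z$ consist of $o_1,\dots,o_k$, all the sinks $c_{t_i}$ and $c_{t_i'}$, and the sinks $j_{t_i',t_{i+1}}$ for $i<L$. The retained arrows form the path

$$x=u_{t_1}\to c_{t_1}\leftarrow m_1\to c_{t_1'}\leftarrow u_{t_1'}\to j_{t_1',t_2}\leftarrow u_{t_2}\to\ \cdots\ \leftarrow u_{t_L'}=y,$$

with the entries of $r_i$ attached as leaves to $c_{t_i}$, and those of $r_i'$ to $c_{t_i'}$. So $Z$ does not d-separate $x$ from $y$.

*Step 5: independence.* Let $\omega,\omega'$ be models that agree on $Z$. Some value $\sigma$ is taken by $d$ of the $qd$ roots in $o$. By Step 2, there is an $i$ such that $\sigma_i=\sigma$ and all entries of $p_i$ have value $\sigma$.

By stability, some model $\theta$ agrees with $\omega$ on $c_{t_i}$ and $u_{t_i}$, and gives the value $\sigma$ to $m_i$ and to all of $p_i$. Likewise, some model $\theta'$ agrees with $\omega'$ on $c_{t_i'}$ and $u_{t_i'}$, and gives $\sigma$ to $m_i$ and to all of $p_i$.

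Instantiate the ancestors of $\{x,y\}\cup Z$ as follows. Keep the common values on $Z$, and set $m_i=\sigma$. Take $r_i$ from $\theta$ and $r_i'$ from $\theta'$. Take the remaining variables on the $x$ side of $m_i$ from $\omega$, and those on the $y$ side from $\omega'$.

The family of $c_{t_i}$ now agrees with $\theta$, and that of $c_{t_i'}$ agrees with $\theta'$. The family of every other sink in $Z$ agrees with $\omega$ or with $\omega'$. Each instantiated root has a value that it takes in some model. By Lemma 1, the instantiation extends to a model. It agrees with $\omega$ on $\{x\}\cup Z$ and with $\omega'$ on $y$, so $x$ and $y$ are independent given $Z$. ∎

Taking $q=\lfloor\sqrt{a-4}\rfloor$ in Theorem 4 and comparing with Theorem 3 gives the cost of the first remedy.

**Corollary 1** *For $a\ge8$, let $b(a)$ be the least number such that every structure with at most $a$ ancestors per variable has a perfect network with no exogenous propositions and at most $b(a)$ propositions per variable. Then*

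$$\tfrac12\log_2(a-4)\ <\ b(a)\ \le\ 2\log_2a+3.$$

The second remedy keeps the variables small and lets different extensions exhibit different dependences. With two-valued variables, it stays within the original language of Darwiche and Pearl.

**Theorem 5** *(a) Every structure with $n\ge2$ variables has a perfect two-valued network with at most $n+2\log_2n$ exogenous propositions.*

*(b) For every $n\ge4$ there is a structure with $n$ variables, each having at most three direct causes, on which every perfect two-valued network has at least $(n-3)/25$ exogenous propositions.*

*(c) For each $q\ge2$ there is $\gamma_q>0$ such that, for all large $n$, some structure with $n$ variables requires at least $\gamma_qn$ exogenous propositions in every perfect network with at most $q$ values per variable.*

*Proof.* (a) This part only counts the parity witnesses of (Geiger & Pearl 1990), which we rebuild for completeness. Suppose that $Z$ does not d-separate $X$ from $Y$, and take $z_0,\dots,z_k$ from Lemma 2. For each $u\in R_{z_i}\setminus\{z_i\}$, choose the first arrow of a directed path from $u$ to $z_i$. This makes each region a tree directed toward $z_i$. With the joining arrows, these trees form a single tree of retained arrows. Let $\pi$ be its path from $z_0$ to $z_k$.

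Call a variable a *collider* if two arrows of $\pi$ enter it. Every member of $Z$ on $\pi$ is a collider, since no retained arrow leaves $Z$. Within $R_{z_i}$, only the variable of $\pi$ nearest to $z_i$ can be a collider, and only if $0<i<k$. So each collider has a directed *tail*, possibly of length zero, to its own $z_i\in Z$. The tails are disjoint and meet $\pi$ only at their colliders.

Leave a variable of $\pi$ unconstrained if no arrow of $\pi$ enters it, and otherwise make it the parity of its causes along $\pi$. Copy each collider down its tail, and make all other variables false. Then $Z$ is entirely false exactly when all non-colliders of $\pi$ are equal, and both common values are possible. Hence $z_0$ and $z_k$ are dependent given $Z$.

It therefore suffices to have one two-valued witness for each triple $(\{x,y\},Z)$ that admits one. There are at most $\binom n22^{n-2}$ such triples. Assign them distinct extensions, and let each micro theory behave under an extension as it does in the assigned witness. Unassigned extensions impose no constraint.

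(b) and (c). Start from a structure $\mathcal B$ and triples $(x_r,y_r,Z_r)$, $1\le r\le R$, where $R\ge2$ and none of the triples is d-separated. Suppose that every network on $\mathcal B$ with at most $q$ values per variable and no exogenous propositions finds at least one of them independent.

Take disjoint copies $\mathcal B^1,\dots,\mathcal B^L$. For each $\ell<L$ and each pair of variables of the form $(y_r^\ell,x_{r'}^{\ell+1})$, add one sink with these two direct causes. A word $(r_1,\dots,r_L)\in[R]^L$ defines a query about $x_{r_1}^1$ and $y_{r_L}^L$. Its conditioning set consists of all the sets $Z_{r_\ell}^\ell$ and the sinks joining $y_{r_\ell}^\ell$ to $x_{r_{\ell+1}}^{\ell+1}$. None of these $R^L$ queries is d-separated, since the sinks join the connections within the copies.

Fix a network with at most $q$ values per variable, and fix an extension. The micro theories of copy $\ell$ form a network on $\mathcal B$, which finds some triple independent. Call its index $h_\ell$. We claim that a query is independent whenever $r_\ell=h_\ell$ for some $\ell$.

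Let $\omega,\omega'$ be models that agree on its conditioning set. Choose a model of copy $\ell$ that agrees with $\omega$ on $x_{r_\ell}^\ell$ and $Z_{r_\ell}^\ell$, and with $\omega'$ on $y_{r_\ell}^\ell$. Use $\omega$ on the earlier copies and $\omega'$ on the later ones, and keep the values of the observed joining sinks. The family of each such sink agrees with $\omega$ or with $\omega'$. Lemma 1 completes the required model.

One extension therefore makes at most $(R-1)^L$ of the queries dependent. A perfect network needs at least $(R/(R-1))^L$ extensions, and hence at least

$$L\log_2\frac R{R-1}$$

exogenous propositions.

For (c), take $\mathcal B=\mathcal G_q$ with all its triples $(x,y,Z)$ that are not d-separated. For fixed $q$, the construction has $O(L)$ variables and can be padded with isolated ones.

For (b), take the structure in the Introduction, with causes $p_1,p_2,p_3$ of $w$. Use the triples $(p_i,w,\emptyset)$ for $i=1,2,3$ and $(p_1,p_2,\{w\})$. We showed there that one of these four must be independent. Consecutive copies are joined by six sinks, giving $10L-6$ variables. Take $L=\lfloor(n+6)/10\rfloor\ge(n-3)/10$, pad to $n$ variables, and use $\log_2(4/3)>0.4$. ∎

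## Applications of Perfect Networks

Darwiche and Pearl presented symbolic networks as counterparts of probabilistic ones. Table 1 shows that the two kinds have the same guaranteed independences but differ in the cost of having no others.

| | Probabilistic network | Symbolic network |
|---|---|---|
| Guaranteed independences | d-separations | d-separations, under each extension |
| Values per variable for perfection without exogenous propositions | $2$ (Meek 1995) | $a^{\Theta(1)}$ in the worst case |
| Exogenous propositions for perfection with two-valued variables | none | $\Theta(n)$ in the worst case |

Table 1: The cost of perfection, for $n$ variables with at most $a$ ancestors each.

**Faithfulness without exceptions** Meek's theorem allows a measure-zero set of parameters at which extra independences appear. The network of Theorem 3 supplies a pattern of zeros for which there are no such parameters. Choose any conditional probability tables that are positive exactly on the entries its micro theories allow. The resulting distribution satisfies all d-separations, and its support is the set of models of $\Delta$. A probabilistic independence implies the corresponding logical independence of the support, by the identity $P(x,y,z)P(z)=P(x,z)P(y,z)$. Hence the distribution has no other independences.

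**Armstrong relations** Read as a table, the models of a database satisfy Definition 2 exactly when they satisfy the corresponding embedded multivalued dependency. A table satisfying just the consequences of a given set of dependencies is called an Armstrong relation (Fagin 1982). For dependencies on disjoint attribute sets, Theorem 3 gives such a relation for the local independences of any causal structure, with at most $3a^2$ symbols per column.

**The limits of direct products** A direct product of consistent databases has an independence exactly when every factor has it. On the structures of Theorem 5(b), a perfect product of two-valued networks without exogenous propositions must therefore have at least $(4/3)^L=2^{\Omega(n)}$ factors. These structures have at most six ancestors per variable, so Theorem 3 makes them perfect with seven propositions per variable.

## Conclusion

We extended the independence guarantee of symbolic causal networks from complete extensions to arbitrary satisfiable assumptions, by a criterion that is exact for unrestricted finite domains. We then determined the worst-case cost of a perfect network. It is $\Theta(\log a)$ propositions per variable when there are no exogenous propositions, and $\Theta(n)$ exogenous propositions when domain sizes are bounded by a constant.

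Three questions remain. The optimal number of values lies between orders $\sqrt a$ and $a^2$, and we do not know its exponent. In terms of $n$ alone, our bounds on that number are $\Omega((\log n)^{1/5})$ and $O(n^2)$, which are far apart. Finally, we have not shown that Definition 4 is exact under every assumption when all variables are two-valued.
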